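# The Exact Parameterization Gap of Model-Based Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-Based Domain Generalization trains a neural network subject to one approximate invariance constraint for each of infinitely many domains. Universal approximation suggests that large networks lose nothing against arbitrary predictors. We determine exactly what they lose when the domains form a group of affine maps. As the constraint margin tends to zero, the best risk among networks of all widths and depths converges to the Bayes risk given an explicit part of the invariant information. For ReLU classifiers, this is the part that survives a canonical normalization layer, which projects the input onto blocks and divides all but one of them by their norms. With softmax outputs, only the unnormalized block survives. With multiplication gates, the surviving information is determined by the Zariski closure of the group. The loss can be total: under linear color mixing of Gaussian images, every balanced invariant labeling has optimal risk 0 and limiting ReLU risk 1/2.

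## 1 Introduction

Robey, Pappas, and Hassani [1] describe domain shift by a domain transformation model $G(x,e)$. Their framework, Model-Based Domain Generalization (MBDG), minimizes risk subject to the constraint that $f(X)$ and $f(G(X,e))$ differ by at most a margin $\gamma$, on average, in every domain $e$. The problem is posed over a function space and solved over neural networks. The cost of this replacement is called the *parameterization gap*.

In [1, Proposition 5.2], the gap is bounded in terms of the error with which networks approximate functions under the law of $X$. Universal approximation [2] makes this error arbitrarily small. However, the constraints evaluate the network at $G(X,e)$. The bound therefore assumes an inequality [1, Assumption B.1(2)] under which closeness at $x$ controls the constraint in every domain. Without this assumption, a basic question remains: *which invariances can one finite network satisfy, approximately, in all domains at once, and at what cost in risk?*

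In this paper, we answer this question for every group of affine transformations. Such groups include changes of brightness and contrast, color mixing, and rotations and shears of point clouds. We find that ReLU classifiers have only three ways to be invariant: discarding linear directions, ignoring the scale of blocks of coordinates, and approximating a compact symmetry. The first two are the operations of instance normalization [14]. Additional width and depth provide no fourth way.

**Contributions.**

- We compute the limiting parameterization gap of ReLU classifiers for every affine group and every label distribution, when the instances have a positive density.
- We compute it for softmax ReLU networks, including under the cross-entropy loss and KL constraint.
- We compute it for networks with multiplication gates, where the Zariski closure of the group takes the place of the normalization layer.
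- We give a finite-size lower bound for color mixing, which also applies to the parameterized dual problem of [1].

## 2 Related work

**Approximation over many distributions.** The closest positive result is due to Ceylan and Prömel [3], who prove universal approximation uniformly over weakly compact families of measures. The families generated by noncompact groups generally fall outside their theorem. Van Nuland [4] characterizes the uniform limits on $\mathbb R^d$ of networks with bounded activations having limits at $\pm\infty$. ReLU networks are known to be affine far out along rays [9, 10] and to extrapolate periodic functions poorly [11]. These works do not identify the invariant predictors that networks can reach. Guarantees for constrained learning [13] and for worst-case transformations [12] take the approximation power of the class as given.

**Invariant networks.** Universality for compact groups is established in [5], and separating invariants for several noncompact groups are constructed in [8]. Lawrence and Harris [6] show that an exactly $SL_2(\mathbb R)$-equivariant architecture is not universal. Hume, Bamberger, and Bronstein [7] show that exact equivariance of polynomial maps passes to the Zariski closure, and give an extension to analytic maps. Our networks have no prescribed structure and are only approximately invariant, and their size may grow as the margin shrinks.

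**Linear dynamics.** We use the enveloping semigroup of Ellis [16], which Akin [17] studied for linear maps. Our Lemma B.1 is in the spirit of Furstenberg's lemma on invariant measures on projective space [18], with a spanning hypothesis in place of an invariant measure.

## 3 Model-based domain generalization over networks

### 3.1 Formal assumptions

**Assumption 3.1 (Affine domains).** The domains form a group $\Gamma$ of invertible affine maps of $\mathbb R^d$, and $G(x,g)=gx$. The group need not be closed, connected, or finitely generated.

**Assumption 3.2 (Positive density).** The instance $X$ has a Lebesgue density that is positive almost everywhere. The label $Y$ takes values in a finite set $\mathcal Y$, with an arbitrary conditional law.

A *predictor* is a measurable map $f:\mathbb R^d\to\mathcal P(\mathcal Y)$, and labels are identified with point masses. Write $\rho(f,f')=\mathbb E\,d_{\rm TV}(f(X),f'(X))$. The risk and the constraint violation are
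$$R(f)=\mathbb E[1-f_Y(X)],\qquad V(f)=\sup_{g\in\Gamma}\rho(f,f\circ g).$$

We consider three classes, each containing networks of all finite widths and depths.

- $\mathcal N_{\rm soft}$ consists of the predictors $\operatorname{softmax}\circ F$, where $F$ is a ReLU network.
- $\mathcal N_{\rm hard}$ consists of the predictors $\arg\max F$, with ties broken in a fixed order.
- $\mathcal N_{\rm gate}$ is defined like $\mathcal N_{\rm hard}$, but a unit of $F$ may also multiply two earlier units.

Convolutions, residual connections, max-pooling, and batch normalization at test time can all be expressed by ReLU networks.

### 3.2 Formulating the problem

**Problem 3.3 (Parameterization gap).** For a class $\mathcal N$, let
$$P^\star_{\mathcal N}(\gamma)=\inf\{R(f):f\in\mathcal N,\ V(f)\le\gamma\},\qquad P^\star_{\mathcal N}(0+)=\lim_{\gamma\downarrow0}P^\star_{\mathcal N}(\gamma).$$
Compare $P^\star_{\mathcal N}(0+)$ with the MBDG value $P^\star$, the least risk of any predictor with $V(f)=0$.

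All $\sigma$-algebras below are completed by null sets. The least risk of an $\mathcal A$-measurable predictor is
$$B(\mathcal A)=1-\mathbb E\max_{a\in\mathcal Y}\mathbb P(Y=a\mid\mathcal A),$$
and a label-valued rule attains it. For a group $H$, let $\mathcal I_H$ consist of the sets that each element of $H$ preserves up to a null set. Then $P^\star=B(\mathcal I_\Gamma)$.

### 3.3 Challenges

- **(C1) No compactness.** The laws of $gX$ may escape to infinity or concentrate near null sets.
- **(C2) No size bound.** The number of linear pieces may grow arbitrarily fast as $\gamma\to0$.
- **(C3) Auxiliary directions.** A network may use directions on which its limiting prediction does not depend, and invariant subspaces need not have invariant complements.

We address (C1) by compactifying the action on hyperplanes, (C2) by taking weak limits, and (C3) by an argument with idempotents. Proofs are given in the appendices.

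## 4 The gap of ReLU networks

### 4.1 A canonical normalization layer

Let $M$ be the space of affine functionals on $\mathbb R^d$, with a fixed Euclidean norm. The group acts on $M$ by $\ell g:=\ell\circ g$.

**Definition 4.1 (Conformal subspace).** A nonzero subspace $L\subseteq M$ is *conformal* if some finite-index subgroup of $\Gamma$ preserves $L$ and acts on it with bounded condition number.

**Proposition 4.2.** There are finitely many maximal conformal subspaces $L_0,\dots,L_k$, where $L_0$ contains the constants. Their sum is direct, and $\Gamma$ permutes them. Moreover, they are preserved by a finite-index subgroup $\Gamma_0$ with homomorphisms $\chi_0=1,\chi_1,\dots,\chi_k:\Gamma_0\to\mathbb R_{>0}$ such that:

1. each group $\{\chi_i(g)^{-1}g|_{L_i}:g\in\Gamma_0\}$ is bounded;
2. for some $g_*\in\Gamma_0$, the numbers $\chi_0(g_*),\dots,\chi_k(g_*)$ are distinct.

The action of $\Gamma$ on $L_0$ is bounded, so the constants have an invariant complement in $L_0$. Let $\Phi_0(x)$ list the values at $x$ of a basis of this complement. For $i\ge1$, let $\Phi_i(x)$ list the values of a basis of $L_i$. The *canonical normalization* of $\Gamma$ is
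$$N(x)=\left(\Phi_0(x),\ \frac{\Phi_1(x)}{\|\Phi_1(x)\|},\ \dots,\ \frac{\Phi_k(x)}{\|\Phi_k(x)\|}\right).$$
The $\sigma$-algebras $\sigma(\Phi_0)$ and $\sigma(N)$ depend only on $\Gamma$.

### 4.2 The exact gap

**Theorem 4.3 (ReLU networks).** Under Assumptions 3.1 and 3.2,
$$P^\star_{\mathcal N_{\rm hard}}(0+)=B\big(\mathcal I_\Gamma\cap\sigma(N)\big),\qquad P^\star_{\mathcal N_{\rm soft}}(0+)=B\big(\mathcal I_\Gamma\cap\sigma(\Phi_0)\big).$$

Thus a nearly invariant ReLU classifier can use exactly the invariant information that survives $N$. Its gap vanishes for all label distributions if and only if $\mathcal I_\Gamma\subseteq\sigma(N)$. For necessity, take $Y$ to be the indicator of an invariant set outside $\sigma(N)$.

The theorem also applies to the worst-domain risk $W(f)=\sup_gR(f\circ g)$. The triangle inequality gives $R\le W\le R+V$ and $V\le2W$. Hence ReLU classifiers can make $W$ arbitrarily small if and only if $Y$ is almost surely an invariant function of $N(X)$.

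The same information governs the cross-entropy loss and the KL constraint used in the algorithm of [1].

**Corollary 4.4 (Cross-entropy and KL).** As $\gamma\downarrow0$, the value
$$\inf\Big\{\mathbb E[-\log f_Y(X)]:\ f\in\mathcal N_{\rm soft},\ \sup_g\mathbb E\,{\rm KL}\big(f(X)\,\|\,f(gX)\big)\le\gamma\Big\}$$
converges to the conditional entropy of $Y$ given $\mathcal I_\Gamma\cap\sigma(\Phi_0)$.

## 5 The gap of gated networks

View affine maps as matrices in $GL_{d+1}(\mathbb R)$. Let $H$ be the *Zariski closure* of $\Gamma$, the smallest group containing $\Gamma$ that is defined by polynomial equations. A superscript $\circ$ denotes the identity component in the Euclidean topology.

**Theorem 5.1 (Gated networks).** Under Assumptions 3.1 and 3.2,
$$P^\star_{\mathcal N_{\rm gate}}(0+)=P^\star_{\mathcal N_{\rm gate}}(0)=B(\mathcal I_{\Gamma H^\circ}).$$

In particular, multiplication closes the gap whenever $H^\circ\subseteq\Gamma$. For other groups, such as infinite discrete ones, the constraints force invariance to transformations that were never requested. Appendix A.2 shows that part of this effect persists for all standard smooth activations.

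## 6 Examples

The table lists the invariant information available to each class. Each row follows by listing the conformal subspaces, using that a connected Lie group has no proper finite-index subgroup.

| Group | All invariants | Soft | Hard | Gated |
|---|---|---|---|---|
| Any compact group | the orbit | all | all | all |
| Brightness and contrast, per channel | the instance-normalized image | none | all | all |
| $(tx_1,x_2/t)$, $t>0$ | the signs and $x_1x_2$ | none | the signs | all |
| Shear $(a_i+tb_i,b_i)_{i=1,2}$ | $b_1,\ b_2,\ a_1b_2-a_2b_1$ | $b_1,b_2$ | $b_1,b_2$ | all |
| Color mixing by $GL_3^+(\mathbb R)$ | the oriented row space | none | none | all |
| Scaling by powers of 2 | the direction and the log-radius mod $\log 2$ | none | the direction | the direction |

For color mixing, the failure can be quantified. Call a predictor *$m$-polyhedral* if it is a function of the signs of at most $m$ nonzero affine functionals.

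**Proposition 6.1 (Color mixing).** Let $X\in\mathbb R^{3\times n}$, $n\ge3$, have independent standard Gaussian entries, and let $\Gamma=GL_3^+(\mathbb R)$ act on the left. Let $Y\in\{\pm1\}$ be any invariant function of $X$ with $\mathbb EY=0$.

1. We have $P^\star=P^\star_{\mathcal N_{\rm gate}}(0)=0$ and $P^\star_{\mathcal N_{\rm hard}}(0+)=P^\star_{\mathcal N_{\rm soft}}(0+)=1/2$.
2. Let $\kappa\ge1$ and $g=Q\operatorname{diag}(\kappa,1,1)$, with $Q$ uniform on $SO(3)$ and independent of $X$. Every label-valued $m$-polyhedral $f$ satisfies
$$\mathbb P\big(f(gX)\ne Y\big)\ \ge\ \frac12-\frac1{2\sqrt3}-\frac{m(1+\log\kappa)}{\kappa}.$$

A binary ReLU classifier with $w$ hidden units is $2^{w+1}$-polyhedral, because each activation pattern of earlier units determines one affine functional for the next unit or the output. Worst-domain error below $0.2$ up to condition number $\kappa$ therefore requires $w\ge\log_2\kappa-O(\log\log\kappa)$.

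We can also use the law of $g$ as the dual variable in the parameterized dual problem of [1]. Since $R(f)+\rho(f,f\circ g)\ge R(f\circ g)$, letting $\kappa\to\infty$ shows that every fixed architecture in $\mathcal N_{\rm hard}$ has dual value at least $0.21-\gamma$. Over all predictors, the optimal value is $0$.

## 7 Conclusion

We computed the limiting parameterization gap of MBDG for three network classes and all affine groups. In each case, the gap is the increase in Bayes risk caused by discarding an explicit part of the invariant information. The obstruction comes from unbounded families of domains. Our results do not cover nonlinear learned models such as MUNIT [15], and they do not give the exact gap at a fixed positive margin.

## Appendix A. Preliminaries and further results

### A.1 Networks and their weak limits

We use three elementary facts.

**(F1) Sign descriptions.** By induction over units, each member of $\mathcal N_{\rm hard}$ is polyhedral. Likewise, each member of $\mathcal N_{\rm gate}$ is a function of the signs of finitely many nonzero polynomials.

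Conversely, let a label-valued $f$ be a function of the signs of nonzero polynomials $q_1,\dots,q_m$. Put $F_a=\max_s\min_js_jq_j$, where $s\in\{\pm1\}^m$ ranges over the patterns labeled $a$, and put $F_a=-1$ if there are none. Almost everywhere, the only positive coordinate of $F$ is the one indexed by $f$. So $f$ agrees a.e. with a member of $\mathcal N_{\rm gate}$, and with a member of $\mathcal N_{\rm hard}$ if the $q_j$ are affine. Also $\operatorname{softmax}(\beta F)\to f$ a.e. as $\beta\to\infty$.

**(F2) Softmax outputs.** Each member of $\mathcal N_{\rm soft}$ is Lipschitz and is a uniform limit of polyhedral predictors. Indeed, $f_a=1/\sum_be^{F_b-F_a}$ is a continuous function of the differences $F_b-F_a\in[-\infty,\infty]$, so it suffices to compare these differences with a fine finite grid.

**(F3) Continuity.** If $Z$ has a density, the law of $hZ$ depends continuously in total variation on the invertible affine map $h$. If the density is positive and $C$ is compact, the laws of $hZ$, $h\in C$, are therefore uniformly absolutely continuous with respect to the law of $Z$. For each predictor $u$, the map $h\mapsto u\circ h$ is $\rho$-continuous.

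**Lemma A.1 (Weak limits).** Let $f_n$ be predictors with $V(f_n)\to0$. Along a subsequence, $f_n$ converges weak\* in $L^\infty$ to a predictor $u$, and $R(f_n)\to R(u)$. Moreover:

1. If $\rho(f_n,f'_n)\to0$ for $\mathcal A$-measurable predictors $f'_n$, then $u$ is $\mathcal A$-measurable.
2. If $h$ is an invertible affine map and $\rho(f_n,f_n\circ h)\to0$, then $u\circ h=u$ a.e. In particular, $u$ is $\Gamma$-invariant.

*Proof.* The set of predictors is weak\* sequentially compact, and $R$ is weak\* continuous. For (1), $f'_n\to u$ weakly in $L^2$ of the law of $X$, where the $\mathcal A$-measurable functions form a closed subspace. For (2), composition with $h$ is weak\* continuous. ∎

We call $u$ a *limit predictor* of $\mathcal N$ if all $f_n$ lie in $\mathcal N$. Some limit predictor has risk $P^\star_{\mathcal N}(0+)$. Thus $P^\star_{\mathcal N}(0+)\ge B(\mathcal A)$ whenever all limit predictors are $\mathcal A$-measurable.

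### A.2 Other activation functions

The real Jordan decomposition writes each $g\in\Gamma$ as a product $g=g_e\hat g$ of commuting affine maps. Here $g_e$ generates a relatively compact group, and $\hat g$ has positive eigenvalues. In particular, $g_e^{n_j}\to\mathrm{id}$ along some sequence $n_j\to\infty$. Let $\hat\Gamma$ be generated by $\Gamma$ and all real powers $\hat g^t$.

**Proposition A.2.** Suppose that $\mathcal N$ contains a constant predictor and that its members are definable in an o-minimal expansion of the real exponential field. Then $P^\star_{\mathcal N}(0+)\ge B(\mathcal I_{\hat\Gamma})$.

*Proof.* Fix $g\in\Gamma$ and $f\in\mathcal N$. For each $x$, the map $t\mapsto f(\hat g^tx)$ is bounded and definable. By the monotonicity theorem [22], it has a limit $f'(x)$ as $t\to\infty$. The predictor $f'$ is invariant under every $\hat g^t$. By (F3), $f\circ g^{n_j}=f\circ\hat g^{n_j}\circ g_e^{n_j}$ converges to $f'$ in $\rho$. Hence $\rho(f,f')\le V(f)$, and Lemma A.1 applies. ∎

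This covers standard architectures with smooth activations, attention, and normalization layers [23]. For instance, under scaling by powers of 2, their limit predictors are invariant under all positive scalings.

## Appendix B. Omitted proofs

### B.1 Proof of Proposition 4.2

The idea is to group conformal subspaces by their scale factors. The sum of all conformal subspaces is the sum of finitely many, among which we include the constants. A single finite-index subgroup $\Gamma_0$ acts on each of these with bounded condition number. On such a subspace $L$, the map $\chi(g)=|\det g|_L|^{1/\dim L}$ is a homomorphism, and $\chi(g)^{-1}g|_L$ ranges over a bounded group. Adding the subspaces that share the same $\chi$ gives $L_0,\dots,L_k$ satisfying (1).

Choose $g_1,\dots,g_s\in\Gamma_0$ so that each $\log(\chi_i/\chi_j)$, $i\ne j$, is nonzero on one of them. Then $g_*=g_1^ng_2^{n^2}\cdots g_s^{n^s}$ satisfies (2) for large $n$. All eigenvalues of $g_*$ on $L_i$ have modulus $\chi_i(g_*)$, so the sum is direct.

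Any conformal subspace lies in this sum, and some positive power of $g_*$ acts on it with eigenvalues of a single modulus. It therefore lies in one $L_i$, so the $L_i$ are the maximal conformal subspaces. Finally, $\Gamma$ maps conformal subspaces to conformal subspaces, and hence permutes the $L_i$. ∎

### B.2 Subspaces that do not collapse

Let $\mathbb S$ be the sphere of rays $[\ell]=\mathbb R_{>0}\ell$ in $M$, and let $\mathbb S(L)$ denote the rays in a subspace $L$. Put $\tau_g[\ell]=[\ell g]$. Let $E$ be the closure of $\{\tau_g:g\in\Gamma\}$ in $\mathbb S^{\mathbb S}$ with the product topology. This is a compact semigroup under composition. By the Ellis–Numakura lemma [16], each of its nonempty closed subsemigroups contains an idempotent. On any finite set of rays, an element of $E$ is the limit of a sequence $\tau_{g_n}$.

**Lemma B.1.** Let $L\subseteq M$ be preserved by a finite-index subgroup $\Gamma'$. Suppose that $L\subseteq\operatorname{span}p(\mathbb S)$ for every $p\in E$. Then $L\subseteq L_0\oplus\dots\oplus L_k$.

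*Proof.* We first show that functionals outside $L$ are not needed to span $L$. We then show that $L$ is conformal or splits, and induct on $D=\dim L\ge1$. Let $E'\subseteq E$ be the closure of $\{\tau_g:g\in\Gamma'\}$, which is again a compact semigroup.

**Step 1: $p(\mathbb S(L))$ spans $L$ for every $p\in E'$.** Let $L'=\operatorname{span}p(\mathbb S(L))\subseteq L$. The set
$$\{q\in E':q(\mathbb S(L))\subseteq\mathbb S(L')\}$$
is a nonempty closed subsemigroup, so it contains an idempotent $q$. Call $w\ne0$ *fixed* if $q[w]=[w]$. Every ray in $q(\mathbb S)$ is fixed, and nonzero multiples of fixed vectors are fixed. By hypothesis, each $\ell\in L$ is thus a sum $w_1+\dots+w_s$ of linearly independent fixed vectors.

We prove that $\ell\in L'$ by induction on $s$, the case $s=0$ being trivial. Choose $g_n\in\Gamma'$ with $\tau_{g_n}\to q$ at $[\ell],[w_1],\dots,[w_s]$. Then
$$w_jg_n=r_{j,n}(w_j+o(1))\quad\text{for some }r_{j,n}>0.$$
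Along a subsequence, $r_{j,n}/\max_ir_{i,n}\to c_j$ for each $j$, and some $c_j$ equals 1. Consequently $q[\ell]=[\ell']$, where $\ell'=\sum_jc_jw_j\ne0$. Hence $\ell'\in L'$. The vector $\ell-\ell'=\sum_j(1-c_j)w_j$ lies in $L$ and has fewer terms, so it also lies in $L'$.

**Step 2: Finitely many bases suffice.** For each $p\in E'$, Step 1 gives $D$ vectors of $L$ whose rays have linearly independent images under $p$. These images remain uniformly independent on a neighborhood of $p$. By compactness, there are a finite set $\Lambda\subset L$ and a constant $c>0$ with the following property. Each $g\in\Gamma'$ admits a basis $\mathcal B\subseteq\Lambda$ of $L$ such that
$$c\sum_{b\in\mathcal B}|t_b|\,\|bg\|\ \le\ \Big\|\sum_{b\in\mathcal B}t_b\,bg\Big\|\ \le\ \sum_{b\in\mathcal B}|t_b|\,\|bg\|\qquad\text{for all real }t_b.\tag{B.1}$$
In particular, the singular values of $g|_L$ agree with the sorted numbers $\|bg\|$, up to factors independent of $g$.

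For sequences $g_n\in\Gamma'$ and $r_n>0$, define the *growth subspace*
$$F(g_n,r_n)=\{\ell\in L:\ \sup_n\|\ell g_n\|/r_n<\infty\}.$$
Partition the indices $n$ according to the basis used in (B.1). On each part, the boundedness condition defines the span of a subset of that basis. Thus every growth subspace is an intersection of spans of subsets of $\Lambda$, and there are only finitely many growth subspaces.

For $h\in\Gamma'$ we have $F(hg_n,r_n)=F(g_n,r_n)h^{-1}$, so $\Gamma'$ permutes the growth subspaces. A finite-index subgroup $\Gamma''$ therefore preserves each of them.

**Step 3: Splitting.** If $L$ is conformal, it lies in some $L_i$ and we are done. Otherwise, choose $g_n\in\Gamma''$ whose condition numbers on $L$ tend to infinity. Let $s_1(n)\ge\dots\ge s_D(n)$ be the singular values of $g_n|_L$. Along a subsequence, $s_j(n)/s_{j+1}(n)\to\infty$ for a fixed $1\le j<D$.

Pass to a further subsequence on which one basis serves all $g_n$ in (B.1), with the numbers $\|bg_n\|$ in a fixed order. Arrange the same for the inverses $g_n^{-1}$. The growth subspaces
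$$F=F\big(g_n,s_{j+1}(n)\big),\qquad F'=F\big(g_n^{-1},1/s_j(n)\big)$$
then have dimensions at least $D-j$ and $j$, respectively.

Let $\ell\in F\cap F'$. Since $\Gamma''$ preserves $F$, we have $\ell g_n^{-1}\in F$. The operator norm of $g_n|_F$ is $O(s_{j+1}(n))$, so
$$\|\ell\|=\|(\ell g_n^{-1})g_n\|=O\big(s_{j+1}(n)/s_j(n)\big)\to0.$$
Thus $L=F\oplus F'$. Both summands are proper subspaces preserved by $\Gamma''$, and both inherit the hypothesis of the lemma. The induction hypothesis completes the proof. ∎

### B.3 Proof of Theorem 4.3

For the lower bounds, we follow a network's hyperplanes to infinity and apply Lemma B.1. For the upper bounds, we observe that only a compact set of transformations remains after normalization.

Write $\Phi=(\Phi_0,\dots,\Phi_k)$. This affine map is surjective, since no nontrivial linear combination of its coordinates is constant. Let $A$ be the group of independent positive rescalings of blocks $1,\dots,k$.

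In Steps 1–4, $u$ is a limit predictor of $\mathcal N_{\rm hard}$ or $\mathcal N_{\rm soft}$, with approximating sequence $f_n$.

**Step 1: Limits of hyperplanes.** For $p\in E$, let $\mathcal A_p$ be generated by the signs of the functionals whose rays lie in $p(\mathbb S)$. We claim that $u$ is $\mathcal A_p$-measurable.

Let $f=\phi(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_m)$ be polyhedral. Write $p[\ell_j]=[\ell_j']$, and put $f'=\phi(\operatorname{sign}\ell'_1,\dots,\operatorname{sign}\ell'_m)$. Choose $g_i\in\Gamma$ with $[\ell_jg_i]\to[\ell_j']$ for all $j$. Off the null set where some $\ell_j'$ vanishes, $f(g_ix)=f'(x)$ for all large $i$. Hence $\rho(f,f')\le V(f)$.

Apply this to $f_n$ in the hard case. In the soft case, apply it to a polyhedral predictor uniformly within $1/n$ of $f_n$, which exists by (F2) and has violation at most $V(f_n)+2/n$. Lemma A.1 proves the claim.

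**Step 2: The directions used by $u$.** Let $U\subseteq\mathbb R^d$ be the largest linear subspace such that $u(\cdot+v)=u$ a.e. for each $v\in U$. Let $L\subseteq M$ consist of the functionals that are constant along $U$. By Fubini's theorem, $u$ is $\sigma(L)$-measurable. Since $u$ is $\Gamma$-invariant, the linear parts of elements of $\Gamma$ preserve $U$, and so $\Gamma$ preserves $L$.

Fix $p\in E$. The space $\operatorname{span}p(\mathbb S)$ contains the constants. By Step 1, every direction along which all of its members are constant belongs to $U$. Hence $L\subseteq\operatorname{span}p(\mathbb S)$. Lemma B.1 now gives $L\subseteq\bigoplus_iL_i$, so $u=\psi\circ\Phi$ a.e. for some measurable $\psi$.

**Step 3: Scales are lost.** Decompose $M=\bigoplus_rM_r$, where $M_r$ is the real sum of the generalized eigenspaces of $g_*$ with eigenvalues of modulus $r$. For nonzero $\ell\in M_r$ we have $\|\ell g_*^n\|=r^ne^{o(n)}$. Any cluster point $p\in E$ of the sequence $\tau_{g_*^n}$ therefore maps $\mathbb S$ into $\bigcup_r\mathbb S(M_r)$.

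Choose positive numbers $t_r$ with $t_1=1$. The automorphism of $M$ that multiplies each $M_r$ by $t_r$ fixes the constants. It is therefore given by composition with an invertible affine map $a$. This map preserves the signs that generate $\mathcal A_p$, so $u\circ a=u$ a.e. by Step 1.

Now $L_i\subseteq M_{\chi_i(g_*)}$, and these moduli are distinct. As the $t_r$ vary, $a$ induces every element of $A$ on the values of $\Phi$. So $\psi$ is a.e. invariant under each element of $A$. Fubini's theorem in blockwise polar coordinates shows that $u$ is $\sigma(N)$-measurable. Since $u$ is also $\Gamma$-invariant, this proves the lower bound for $\mathcal N_{\rm hard}$.

**Step 4: Softmax outputs.** Suppose that $f_n\in\mathcal N_{\rm soft}$. Let $g\in\{g_*,g_*^{-1}\}$ have linear part $\dot g$, and let $v$ satisfy $\dot g^mv\to0$. Write $T(x)=x+v$. Then
$$\rho(f_n,f_n\circ T)\le V(f_n)+\rho(f_n\circ g^m,f_n\circ g^m\circ T)+\rho(f_n\circ g^m\circ T,f_n\circ T).$$
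For fixed $n$, the middle term tends to zero as $m\to\infty$, because $f_n$ is Lipschitz. The last term tends to zero as $n\to\infty$, uniformly in $m$. This is because $\rho(f_n\circ g^m,f_n)\le V(f_n)$ and the law of $X+v$ is absolutely continuous with respect to that of $X$.

By Lemma A.1, $u\circ T=u$ a.e. Thus $U$ contains the contracting and expanding subspaces of $\dot g_*$, so all eigenvalues of $g_*$ on $L$ have modulus one. It follows that
$$L\subseteq M_1\cap\bigoplus_iL_i=L_0.$$
Hence $u$ is $\sigma(\Phi_0)$-measurable, which proves the lower bound for $\mathcal N_{\rm soft}$.

**Step 5: Upper bounds.** We have $\Phi(gx)=\pi(g)\Phi(x)$ for a linear representation $\pi$. By Proposition 4.2 and the finite index of $\Gamma_0$, there is a compact set $C$ of invertible matrices with $\pi(\Gamma)\subseteq AC$. The law $\mu$ of $\Phi(X)$ has a positive density.

Let $y^\star=\phi\circ\Phi$ be a label-valued Bayes rule for $\mathcal I_\Gamma\cap\sigma(N)$, with $\phi$ invariant under $A$. Consider the signs of affine functionals of block 0, together with the signs of linear functionals of a single block $i\ge1$. They are $A$-invariant, and they generate the $\sigma$-algebra of the normalized blocks. Hence there are label-valued functions $\psi_n$, each depending on finitely many of these signs, with $\mu(\psi_n\ne\phi)\to0$.

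Put $f_n=\psi_n\circ\Phi$. By (F1), $f_n$ agrees a.e. with a member of $\mathcal N_{\rm hard}$. Using $y^\star\circ g=y^\star$ a.e. and then (F3),
$$\sup_{g\in\Gamma}\rho(f_n\circ g,y^\star)\le\sup_{c\in C}\mathbb P\big(c\,\Phi(X)\in\{\psi_n\ne\phi\}\big)\to0.$$
Therefore $V(f_n)\to0$ and $R(f_n)\to R(y^\star)$.

For $\mathcal N_{\rm soft}$, use only $\Phi_0$, on which $\Gamma$ acts through a bounded group. By (F1), softmax networks approximate the Bayes rule in $L^1$ of the law of $\Phi_0(X)$. By (F3), this approximation is again uniform over $\Gamma$. ∎

### B.4 Proof of Corollary 4.4

Let $\mathcal A=\mathcal I_\Gamma\cap\sigma(\Phi_0)$. By Pinsker's and Jensen's inequalities, the KL constraint implies $V(f)\le\sqrt{\gamma/2}$. Any weak limit of feasible networks as $\gamma\to0$ is thus $\mathcal A$-measurable, by Section B.3. Cross-entropy is convex and, by Fatou's lemma, lower semicontinuous in $L^2$. It is therefore weakly lower semicontinuous, which gives the lower bound.

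For the upper bound, mix the posterior of $Y$ given $\mathcal A$ with weight $\delta$ of the uniform distribution. This raises its cross-entropy by at most $-\log(1-\delta)$. The logarithm of the mixture is a bounded invariant function of $\Phi_0$. Approximate it in $L^1$ by ReLU networks of $\Phi_0$, clipped to the same range. By (F3), the resulting predictors converge to the mixture uniformly over $\Gamma$.

Their probabilities are uniformly bounded below. Hence the cross-entropy converges, and KL is at most a constant times total variation, so the constraint values tend to zero. Finally, let $\delta\to0$. ∎

### B.5 Proof of Theorem 5.1

The idea is to obtain extra invariances from each cyclic subgroup and then show that they account for all of $H^\circ$. We use the following standard facts, in which algebraic groups are real matrix groups.

- **(A1)** An algebraic group has finitely many connected components. Every compact matrix group is algebraic [20].
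- **(A2)** The Lie algebra generated by a family of Lie algebras of algebraic groups is the Lie algebra of an algebraic group (Chevalley; see [19, 20]).
- **(A3)** A normal algebraic subgroup of an algebraic group is the kernel of a real rational representation. Rational representations map algebraic groups onto closed groups [19, 20].
- **(A4)** A matrix group in which every element has finite order is relatively compact (Schur; see [21, §36]).
- **(A5)** Projections and connected components of semialgebraic sets are semialgebraic. A semialgebraic equivalence relation admits a semialgebraic map sending each point to a representative of its class, constant on classes [22].

Let $u$ be a limit predictor of $\mathcal N_{\rm gate}$. Let $S$ be the group of invertible affine maps that preserve $u$ a.e. It contains $\Gamma$, and it is closed by (F3).

**Step 1: Cyclic subgroups.** Fix $g=g_e\hat g\in\Gamma$ and $n_j$ as in Appendix A.2. Let $H_g$ be the Zariski closure of the group generated by $\hat g$.

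On polynomials of any bounded degree, $\hat g$ acts with positive eigenvalues. By the Jordan form, for each nonzero polynomial $q$, the rays $[q\circ\hat g^n]$ converge to the ray of an eigenvector $q'$. The rays $[q\circ g^{n_j}]$ have the same limit. The stabilizer of the line $\mathbb Rq'$ is algebraic, so it contains $H_g$. The connected group $H_g^\circ$ multiplies $q'$ by positive scalars, and so preserves its sign.

By (F1), for every $f\in\mathcal N_{\rm gate}$ the sequence $f\circ g^{n_j}$ thus converges a.e. to an $H_g^\circ$-invariant predictor $f'$. This limit satisfies $\rho(f,f')\le V(f)$, so Lemma A.1 gives $H_g^\circ\subseteq S$.

By (A1), $\hat g^m\in H_g^\circ$ for some $m\ge1$. Hence $g_e^m\in S$. The closure $T_g$ of the group generated by $g_e^m$ is then a compact, and therefore algebraic, subgroup of $S$.

**Step 2: The whole group.** Let $\mathfrak k$ be generated by all Lie algebras of algebraic groups that are contained in the Lie algebra of $S$. Let $K$ be the Zariski closure of the corresponding connected Lie subgroup. By (A2), $K$ has Lie algebra $\mathfrak k$, so $K^\circ\subseteq S$. By construction, $S$ normalizes $K$. Moreover, $K$ contains every $H_g^\circ$ and $T_g^\circ$. Each $g\in\Gamma$ therefore has a positive power in $K$.

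By (A3), the normalizer of $K$ has a rational representation $\theta$ with kernel $K$. Every element of $\theta(\Gamma)$ has finite order. By (A4) and (A1), the closure $C$ of $\theta(\Gamma)$ is compact and algebraic. Hence $H_1=\theta^{-1}(C)$ is an algebraic group containing $\Gamma$, and so it contains $H$.

The group $\theta(H_1)$ is closed and contains $\theta(\Gamma)$, so it equals $C$. A continuous surjective homomorphism of second countable Lie groups is open. Thus $\Gamma K=\theta^{-1}(\theta(\Gamma))$ is dense in $H_1$.

The subgroup $\Gamma K^\circ\subseteq S$ has finite index in $\Gamma K$. Therefore the closed subgroup $S\cap H_1$ has finite index in $H_1$, and so contains $H_1^\circ\supseteq H^\circ$. We conclude that $u$ is $\mathcal I_{\Gamma H^\circ}$-measurable, which proves the lower bound.

**Step 3: Upper bound.** The group $S_0=\Gamma H^\circ$ is a union of components of $H$, so it is semialgebraic. By (A5), there is a semialgebraic map $c$ that selects one point of each $S_0$-orbit.

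Let $y^\star$ be a Borel label-valued Bayes rule for $\mathcal I_{S_0}$. Define $\tilde y(x)$ to be the value that $h\mapsto y^\star(hx)$ takes Haar-almost everywhere on $S_0$, and a fixed label if there is no such value. Then $\tilde y$ is Borel and constant on orbits, so $\tilde y=\tilde y\circ c$. By Fubini's theorem, $\tilde y=y^\star$ a.e.

Under the law of $c(X)$, approximate $\tilde y$ by label-valued functions $\psi_n$ that are constant on the cells of finite grids. Each $\psi_n\circ c$ is semialgebraic and exactly invariant. By (F1), it agrees a.e. with a member of $\mathcal N_{\rm gate}$, which then has $V=0$. The risks converge to $B(\mathcal I_{S_0})$. Since $P^\star_{\mathcal N_{\rm gate}}(0+)\le P^\star_{\mathcal N_{\rm gate}}(0)$, both equalities follow. ∎

### B.6 Proof of Proposition 6.1

For (1), the space $M$ is the direct sum of the constants and $n$ copies of an irreducible three-dimensional representation with unbounded condition number. The constants are therefore the only conformal subspace, and $N$ is trivial. Also $H^\circ=\Gamma$. Theorems 4.3 and 5.1 give the stated values.

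For (2), we show that under a strong distortion the classifier nearly depends on a single channel. Let $r_1,r_2,r_3$ be the rows of $X$, viewed as column vectors, and let $q_1,q_2,q_3$ be the columns of $Q$. Consider a functional $\ell(x)=\langle J,x\rangle+b$ with $J\ne0$. Conditionally on $Q$,
$$\ell(gX)=Z_1+Z_2,\qquad Z_1=\kappa\,q_1^\top Jr_1+b,$$
where $Z_2$ is an independent centered Gaussian with variance at most $2\|J\|_{\rm op}^2$.

Let $w$ be a top left singular vector of $J$, and put $s=|\langle q_1,w\rangle|$. The standard deviation of $Z_1$ is at least $\kappa s\|J\|_{\rm op}$. Bounding its density gives
$$\mathbb P\big(|Z_1|\le|Z_2|\ \big|\ Q\big)\le\frac{2\,\mathbb E[\,|Z_2|\mid Q\,]}{\sqrt{2\pi}\,\kappa s\|J\|_{\rm op}}\le\frac{2\sqrt2}{\pi\kappa s}\le\frac1{\kappa s}.$$
The variable $s$ is uniform on $[0,1]$, so $\mathbb E\min\{1,1/(\kappa s)\}=(1+\log\kappa)/\kappa$. Constant functionals never change sign. By a union bound, $f(gX)$ agrees with a label-valued function of $(Q,r_1)$ except with probability $m(1+\log\kappa)/\kappa$.

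The variables $\mathbb E[Y\mid r_i]$ are independent and centered, so they are orthogonal. They have equal $L^2$ norms, because cyclic permutations of the rows belong to $\Gamma$ and preserve the law of $X$. Bessel's inequality shows that each has squared norm at most $1/3$. Every function of $(Q,r_1)$ therefore has error at least
$$\frac{1-\mathbb E\,\big|\mathbb E[Y\mid r_1]\big|}{2}\ \ge\ \frac12-\frac1{2\sqrt3}.$$
Subtracting the exceptional probability proves (2). ∎
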